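# Expectile depth: A short proof of uniform consistency under a finite first moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cascos and Ochoa proved that the sample expectile depth converges uniformly, with probability one, for every distribution on $\mathbb R^d$ that has a finite first moment and is not concentrated on a hyperplane. We give a short, self-contained proof whose only limit theorem is the scalar strong law of large numbers. The idea is that a small relative error in the expected positive parts of affine functions is absorbed by an equally small change in the level of the expectile regions. For independent and identically distributed observations, the proof needs only the finite first moment, so distributions concentrated on a hyperplane are included. Under the same assumptions, it also yields the Hausdorff consistency of the sample expectile regions, uniformly over levels in $[a,1/2]$ for each $0<a\le 1/2$.

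*AMS subject classifications:* 62H05, 60F15, 60D05.

*Keywords:* Data depth, Depth region, Expectile, Lift zonoid, Uniform consistency.

## 1. Introduction

Newey and Powell [14] obtained the expectiles by weighting positive and negative squared errors differently. Applied to all univariate projections of a random vector, expectiles determine a nested family of convex regions, see Eilers [8] and Giorgi and McNeil [9]. The expectile depth of a point is the highest level whose region contains it. This depth was studied by Daouia and Paindaveine [6] and by Cascos and Ochoa [4]. Later work treats dual representations of the regions [10] and their use in measuring inequality [5].

We take as the main theorem of [4] its Proposition 6. It states that the sample expectile depth is strongly uniformly consistent if the distribution has a finite first moment and no degenerate univariate projection. The proof there has four stages:

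- It starts from the consistency of univariate sample expectiles [11].
- It passes to Hausdorff convergence of the regions through a result on random sets [13].
- It establishes the continuity and strict monotonicity of the depth.
- It applies two transfer theorems of Dyckerhoff [7, Ths. 4.7 and 4.6], which give uniformity in the level [4, Prop. 3] and then uniformity of the depth.

Daouia and Paindaveine [6, Th. 4.5] prove uniform consistency for a larger family of M-depths, again excluding distributions concentrated on a hyperplane. They work from a representation of the depth as an infimum of ratios [6, Th. 4.4]. We do not treat their other loss functions. Our comparison with [6] rests on its main text, and we have not examined the proofs in its appendix.

For random samples from a distribution with finite first moment, this note provides (i) a direct proof of the uniform consistency of the depth, with no nondegeneracy assumption, and (ii) a proof, from the same estimate, of the Hausdorff consistency of the regions, uniformly over levels bounded away from zero. No result of [4] or [6] is used. The proof of (i) requires no empirical process theory, no convergence of sets, no regularity of the depth, and no separate treatment of distant points.

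The ingredients have precedents. Criterion (4) below is the ratio formula of [6, Eq. (4.2)] and [4, Prop. 5] with its denominator cleared. The function $g$ in Appendix A.2 is the support function of the lift zonoid of Koshevoy and Mosler [12]. Its empirical convergence is a case of the law of large numbers of Artstein and Vitale [1], and we prove it by the usual finite net argument. Measuring sampling error relative to an $L^1$ norm is familiar from the approximation of zonoids [3]. Inclusions between sample and population regions at nearby levels appear in [16, Th. 4.1] and [7, Th. 4.4]. What we contribute is the observation that, for expectiles, the relative error gives these inclusions immediately, at all levels at once.

Section 2 derives the univariate facts we need. Sections 3 and 4 deal with the regions and the depth, and Section 5 concludes. The proofs are in Appendix A.

## 2. Univariate expectiles

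Write $a_+=\max\{a,0\}$ and $a_-=(-a)_+$. For an integrable random variable $Y$, possibly degenerate, and $0<\alpha\le1/2$, the expectile $e_{1-\alpha}(Y)$ is the solution $t$ of $(1-\alpha)\mathrm E(Y-t)_+=\alpha\mathrm E(Y-t)_-$. Equivalently, it is the zero of

$$
\varphi(t)=\mathrm E(Y-t)_+-\alpha\,\mathrm E|Y-t|=\alpha(\mathrm EY-t)+(1-2\alpha)\,\mathrm E(Y-t)_+ . \tag{1}
$$

The last expression shows that $\varphi$ is continuous and that $\varphi(s)-\varphi(t)\ge\alpha(t-s)$ for $s\le t$. Hence the zero exists and is unique, and for every real $t$,

$$
t\le e_{1-\alpha}(Y)\iff\varphi(t)\ge0,\qquad\quad |t-e_{1-\alpha}(Y)|\le|\varphi(t)|/\alpha . \tag{2}
$$

## 3. Expectile regions

Throughout, $P$ and $Q$ are probability distributions on $\mathbb R^d$ with finite first moment, $\boldsymbol X$ has distribution $P$, and $Pf=\int f\,\mathrm dP$. The expectile region of level $0<\alpha\le1/2$ is

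$$
\mathrm{ED}^\alpha(P)=\{\boldsymbol y\in\mathbb R^d:\ \langle\boldsymbol y,\boldsymbol u\rangle\le e_{1-\alpha}(\langle\boldsymbol X,\boldsymbol u\rangle)\text{ for all }\boldsymbol u\in\mathbb S^{d-1}\}, \tag{3}
$$

where $\mathbb S^{d-1}$ is the unit sphere.

### 3.1. Comparison of the expectile regions of two distributions

For an affine function $f:\mathbb R^d\to\mathbb R$, put

$$
\Psi_P(\alpha,f)=Pf_+-\alpha P|f| .
$$

If $f=\langle\cdot,\boldsymbol u\rangle-t$, this is the value $\varphi(t)$ in (1) for $Y=\langle\boldsymbol X,\boldsymbol u\rangle$. The affine functions vanishing at $\boldsymbol y$ are the nonnegative multiples of the functions $\langle\cdot-\boldsymbol y,\boldsymbol u\rangle$ with $\boldsymbol u\in\mathbb S^{d-1}$. The first part of (2) therefore gives

$$
\boldsymbol y\in\mathrm{ED}^\alpha(P)\iff\Psi_P(\alpha,f)\ge0\ \text{ for every affine }f\text{ with }f(\boldsymbol y)=0. \tag{4}
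$$

Lowering the level by $\varepsilon$ adds exactly $\varepsilon P|f|$ to $\Psi_P(\alpha,f)$. This tells us how to measure the error. For $\varepsilon>0$, we say that $Q$ is an *$\varepsilon$-approximation of $P$* if

$$
|Qf_+-Pf_+|\le\varepsilon P|f|\quad\text{for every affine }f. \tag{5}
$$

**Proposition 1.** *If $Q$ is an $\varepsilon$-approximation of $P$ and $\varepsilon<\alpha\le1/2$, then*

$$
\mathrm{ED}^\alpha(P)\subseteq\mathrm{ED}^{\alpha-\varepsilon}(Q)\qquad\text{and}\qquad\mathrm{ED}^\alpha(Q)\subseteq\mathrm{ED}^{\alpha-\varepsilon}(P).
$$

The proof is in Appendix A.1.

### 3.2. Sample expectile regions

Let $\boldsymbol X_1,\boldsymbol X_2,\dots$ be independent copies of $\boldsymbol X$, and let $P_n$ be the empirical distribution of the first $n$ of them. The sample expectile regions are the sets $\mathrm{ED}^\alpha(P_n)$.

**Proposition 2.** *Let $\mathrm E\|\boldsymbol X\|<\infty$. With probability one, for every $\varepsilon>0$, the distribution $P_n$ is an $\varepsilon$-approximation of $P$ for all sufficiently large $n$.*

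The proof is in Appendix A.2. The next statement, in which $d_H$ is the Hausdorff distance, contains [4, Prop. 3]. It is not needed for the consistency of the depth.

**Proposition 3.** *Let $\mathrm E\|\boldsymbol X\|<\infty$. If $Q$ is an $\varepsilon$-approximation of $P$, then*

$$
d_H\big(\mathrm{ED}^\alpha(Q),\mathrm{ED}^\alpha(P)\big)\le\frac{\varepsilon\,\mathrm E\|\boldsymbol X-\mathrm E\boldsymbol X\|}{2\alpha^2},\qquad 0<\alpha\le1/2 .
$$

*Consequently, for every $0<a\le1/2$,*

$$
\sup_{a\le\alpha\le1/2}d_H\big(\mathrm{ED}^\alpha(P_n),\mathrm{ED}^\alpha(P)\big)\xrightarrow{a.s.}0 .
$$

The proof is in Appendix A.3.

## 4. Expectile depth function

The expectile depth of $\boldsymbol y\in\mathbb R^d$ is

$$
\mathrm{ED}(\boldsymbol y;P)=\sup\{0<\alpha\le1/2:\ \boldsymbol y\in\mathrm{ED}^\alpha(P)\},
$$

with $\sup\emptyset=0$, and the sample expectile depth is $\mathrm{ED}(\boldsymbol y;P_n)$. Our main result contains [4, Prop. 6] and dispenses with its nondegeneracy assumption.

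**Proposition 4.** *Let $\mathrm E\|\boldsymbol X\|<\infty$. If $Q$ is an $\varepsilon$-approximation of $P$, then $|\mathrm{ED}(\boldsymbol y;Q)-\mathrm{ED}(\boldsymbol y;P)|\le\varepsilon$ for all $\boldsymbol y\in\mathbb R^d$. Consequently,*

$$
\sup_{\boldsymbol y\in\mathbb R^d}\big|\mathrm{ED}(\boldsymbol y;P_n)-\mathrm{ED}(\boldsymbol y;P)\big|\xrightarrow{a.s.}0 .
$$

The proof is in Appendix A.4.

**Remark 1.** Independence is used only through the strong law of large numbers in Appendix A.2. Replacing it by Birkhoff's ergodic theorem extends Propositions 2–4 to stationary ergodic sequences whose marginal distribution $P$ has a finite first moment.

## 5. Highlights and conclusions

Under a finite first moment, the uniform consistency of the sample expectile depth rests on two facts. First, condition (5) is homogeneous in $f$ and does not involve the point $\boldsymbol y$. It can therefore be checked on a single compact sphere, where the strong law and a finite net suffice. Second, the inequality (4) that defines the regions is affine in the level, so the error in (5) becomes a shift of the level by $\varepsilon$. Apart from the definitions, the whole proof consists of the derivation of (4) and Appendices A.1, A.2 and A.4.

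## Appendix A. Mathematical proofs

### A.1. Proof of Proposition 1

For $0<\beta\le1/2$ we have $\Psi_Q(\beta,f)=(1-\beta)Qf_+-\beta Q(-f)_+$, and likewise for $P$. Applying (5) to $f$ and to $-f$ gives

$$
|\Psi_Q(\beta,f)-\Psi_P(\beta,f)|\le\varepsilon P|f| . \tag{6}
$$

Since $\Psi_P(\alpha-\varepsilon,f)=\Psi_P(\alpha,f)+\varepsilon P|f|$, the cases $\beta=\alpha-\varepsilon$ and $\beta=\alpha$ of (6) yield, respectively,

$$
\Psi_Q(\alpha-\varepsilon,f)\ge\Psi_P(\alpha,f)\qquad\text{and}\qquad\Psi_P(\alpha-\varepsilon,f)\ge\Psi_Q(\alpha,f).
$$

Both inclusions now follow from (4). □

### A.2. Proof of Proposition 2

Put $\boldsymbol Z=(1,\boldsymbol X)$ and $\boldsymbol Z_i=(1,\boldsymbol X_i)$. Let $L\subseteq\mathbb R^{d+1}$ be a linear subspace of least dimension with $\Pr(\boldsymbol Z\in L)=1$. Almost surely, every $\boldsymbol Z_i$ lies in $L$. An affine function has the form $f(\boldsymbol x)=\langle\boldsymbol w,(1,\boldsymbol x)\rangle$, and projecting $\boldsymbol w$ orthogonally onto $L$ does not change $\langle\boldsymbol w,\cdot\rangle$ on $L$. By homogeneity, it thus suffices to verify (5) for $\boldsymbol w$ in the unit sphere $S$ of $L$.

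The continuous function $\boldsymbol w\mapsto\mathrm E|\langle\boldsymbol w,\boldsymbol Z\rangle|$ has no zero on $S$, for otherwise $\boldsymbol Z$ would lie almost surely in the smaller subspace $L\cap\boldsymbol w^\perp$. Its minimum $c$ on $S$ is therefore positive.

The functions

$$
g(\boldsymbol w)=\mathrm E\langle\boldsymbol w,\boldsymbol Z\rangle_+,\qquad g_n(\boldsymbol w)=\frac1n\sum_{i=1}^n\langle\boldsymbol w,\boldsymbol Z_i\rangle_+
$$

are Lipschitz with constants $M=\mathrm E\|\boldsymbol Z\|$ and $M_n=n^{-1}\sum_{i=1}^n\|\boldsymbol Z_i\|$. For each integer $k\ge1$, choose a finite set $F_k\subseteq S$ such that every point of $S$ is within $1/k$ of $F_k$. By the strong law of large numbers,

$$
\sup_S|g_n-g|\le\max_{F_k}|g_n-g|+\frac{M_n+M}{k}\ \xrightarrow{a.s.}\ \frac{2M}{k}\qquad(n\to\infty).
$$

Since $k$ is arbitrary, $\sup_S|g_n-g|\to0$ almost surely. Once this supremum is at most $\varepsilon c$, condition (5) holds with $Q=P_n$. □

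### A.3. Proof of Proposition 3

We use two standard facts of convex geometry [15, Ths. 1.7.1 and 1.8.11]:

- A positively homogeneous, subadditive function $h:\mathbb R^d\to\mathbb R$ is the support function of the nonempty compact convex set $\{\boldsymbol y:\langle\boldsymbol y,\boldsymbol u\rangle\le h(\boldsymbol u)\text{ for all }\boldsymbol u\}$.
- The Hausdorff distance between two nonempty compact convex sets is the uniform distance between their support functions on $\mathbb S^{d-1}$.

Fix $\alpha$ and put $h_P(\boldsymbol u)=e_{1-\alpha}(\langle\boldsymbol X,\boldsymbol u\rangle)$ for $\boldsymbol u\in\mathbb R^d$. This function is positively homogeneous by (1). Its subadditivity is known [2] and can be seen as follows. The map $f\mapsto\Psi_P(\alpha,f)=\alpha Pf+(1-2\alpha)Pf_+$ is subadditive and vanishes at both $\langle\cdot,\boldsymbol u\rangle-h_P(\boldsymbol u)$ and $\langle\cdot,\boldsymbol v\rangle-h_P(\boldsymbol v)$. It is therefore nonpositive at their sum. As $\varphi$ is strictly decreasing, $h_P(\boldsymbol u+\boldsymbol v)\le h_P(\boldsymbol u)+h_P(\boldsymbol v)$. Thus $h_P$ is the support function of $\mathrm{ED}^\alpha(P)$, and the same holds for $Q$.

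Now fix $\boldsymbol u\in\mathbb S^{d-1}$, and put $Y=\langle\boldsymbol X,\boldsymbol u\rangle$, $t=h_P(\boldsymbol u)$ and $f=\langle\cdot,\boldsymbol u\rangle-t$, so that $\Psi_P(\alpha,f)=0$. By (1), $\varphi(\mathrm EY)\ge0$, so $\mathrm EY\le t$ by (2). Hence

$$
\alpha P|f|=Pf_+\le\mathrm E(Y-\mathrm EY)_+=\tfrac12\mathrm E|Y-\mathrm EY|\le\tfrac12\mathrm E\|\boldsymbol X-\mathrm E\boldsymbol X\| .
$$

The second part of (2), applied under $Q$, and then (6) give

$$
|h_Q(\boldsymbol u)-h_P(\boldsymbol u)|\le\frac{|\Psi_Q(\alpha,f)|}{\alpha}\le\frac{\varepsilon P|f|}{\alpha}\le\frac{\varepsilon\,\mathrm E\|\boldsymbol X-\mathrm E\boldsymbol X\|}{2\alpha^2}.
$$

Taking the supremum over $\boldsymbol u$ proves the bound. The convergence follows from Proposition 2. □

### A.4. Proof of Proposition 4

If $\boldsymbol y\in\mathrm{ED}^\alpha(P)$, then $\mathrm{ED}(\boldsymbol y;Q)\ge\alpha-\varepsilon$. This follows from Proposition 1 when $\alpha>\varepsilon$, and from the nonnegativity of the depth otherwise. Taking the supremum over such $\alpha$ gives $\mathrm{ED}(\boldsymbol y;Q)\ge\mathrm{ED}(\boldsymbol y;P)-\varepsilon$, which is trivially true if there is no such $\alpha$. The second inclusion in Proposition 1 gives the same inequality with $P$ and $Q$ exchanged. This proves the bound, and the convergence follows from Proposition 2. □
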